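# Averaging the Inverse Condition Number: Linear Convergence with Honest or Adversarial Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometrically decaying steps converge linearly if every subgradient has cosine at least $\bar\mu>0$ with the direction from the minimizer. We ask whether a positive *average* of these cosines suffices when nothing is assumed about individual answers. It does. Whenever its first $T$ cosines average $\mu>0$, one deterministic algorithm that is given no problem constants comes within $\exp(-\mu^2T/(\pi(1+\mu)))$ of the minimizer, up to a polynomial prefactor. The bound is independent of the dimension, and as $\mu\to0$ its exponent is optimal up to a factor $\pi/2$. Linear convergence therefore survives an adaptive adversary who replaces any fraction of the subgradients below $\bar\mu/(1+\bar\mu)$. When $1/\bar\mu$ is an integer, this is the exact breakdown point over all algorithms.

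## 1 Introduction

How quickly subgradients lead to a minimizer $x^*$ depends on the cosine between a subgradient at $x$ and the vector $x-x^*$. The infimum $\bar\mu$ of this cosine is the inverse condition number. Following Goffin [1] and Shor [2], Kim [3] showed that geometrically decaying steps reduce the distance to $x^*$ as $(1-r^2)^{t/2}$ for $0<r\le\min\{\bar\mu,1/\sqrt2\}$, without convexity or sharpness. An infimum, however, is spoiled by one bad answer. The measurements in [4], which [3] cites in support of the condition, find a cosine that is almost always positive but occasionally negative.

Existing guarantees for bad answers are either sublinear or rely on randomness. The work [5] allows each subgradient to be corrupted independently with probability below $\bar\mu/(1+\bar\mu)$ and obtains mean squared error $O(\log T/T)$. The work [6] allows adversarial errors of bounded total energy, again with sublinear rates. Linear rates hold for stochastic oracles on sharp weakly convex problems with known constants [7], and recent parameter-free methods treat convex functions with exact oracles [8]. Searching with adversarial lies is understood on the line [9] and in graphs [10, 11]. In contextual search, the bounds of [12] grow with the dimension.

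In this work, we ask whether *the plain average of the cosines along the run* controls the rate, however the answers are produced. We construct an algorithm that, for every sequence of answers $\|g_t\|\le1$, every point $z$, and every $\tau>0$, guarantees

$$\sum_{t<T}\frac{\langle g_t,x_t-z\rangle}{\sqrt{\|x_t-z\|^2+\tau^2}}\le\frac{rT}{2}+\frac{\pi}{2r}\log\frac{R^2+\|x_0-z\|^2+\tau^2}{R\tau},\tag{1}$$

where $r$ and $R$ are its inputs. Thus the answers cannot keep a positive average cosine with any point unless an iterate comes exponentially close to that point. A second algorithm removes the need to choose $r$. In the range of corruption treated by [5], this replaces independent corruption by a fully adaptive adversary, and a sublinear rate by a linear rate for the best iterate.

The left side of (1) is a regret against a gradient field, as studied in [13, 14]. This field is $1/\tau$-Lipschitz, so the gradient descent analysis gives order $\sqrt{T/\tau}$ on a bounded domain. With $r$ tuned, (1) gives order $\sqrt{T\log(1/\tau)}$, and this exponential improvement in $\tau$ is what yields linear convergence.

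Several ingredients are classical. We use probabilistic bisection [15] in the form of exponential weights [16], and the Gaussian sign identity from one-bit sensing [17]. Querying a weighted median appears in [10, 11], and choosing a point at which no answer can increase a potential is the idea of defensive forecasting [18]. We handle constraints as in [19] and combine learning rates in the manner of [20]. The step that is new, to our knowledge, is to run a separately normalized bisection on every Gaussian projection and to serve all of them with one query.

*Notation:* Norms and inner products are Euclidean, logarithms are natural, and $\partial^\circ f$ is the Clarke subdifferential. We set $\operatorname{sgn}(0)=1$ and $c=\sqrt{2/\pi}$. Constants in $O(\cdot)$ are absolute.

## 2 Average Assumption for Linear Convergence

Let $\mathcal X\subseteq\mathbb R^n$ be a known closed convex set, possibly the whole space. It contains the initial point $x_0$ and a minimizer $x^*$ of a locally Lipschitz function $f$. At time $t$, the algorithm queries $x_t\in\mathcal X$ and receives a vector $g_t$ with $\|g_t\|\le1$. The answer is *honest* if it is a normalized element of $\partial^\circ f(x_t)$, with zero normalized to zero. Other answers may depend arbitrarily on $x^*$, the algorithm, and the history.

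**Assumption 1 (Positive Average Inverse Condition Number).** Define

$$\gamma_t=\frac{\langle g_t,x_t-x^*\rangle}{\|x_t-x^*\|},\qquad \bar\mu_T=\frac1T\sum_{t<T}\gamma_t,$$

with $\gamma_t=1$ if $x_t=x^*$. There are $\mu>0$ and $T_0$ such that $\bar\mu_T\ge\mu$ for all $T\ge T_0$.

**Remark 1.** The average is taken over the algorithm's own queries. The next two lemmas give conditions under which it is positive for every algorithm. We say that $f$ has *inverse condition number at least $\bar\mu$* if every honest answer on $\mathcal X$ has $\gamma_t\ge\bar\mu$. This is the condition of [3], imposed on $\mathcal X$ instead of a neighborhood of the minimizers.

**Lemma 1.** *If $f$ has inverse condition number at least $\bar\mu>0$, and at most $pT$ of the first $T$ answers are not honest, then $\bar\mu_T\ge(1-p)\bar\mu-p$.*

*Proof.* An honest answer contributes at least $\bar\mu$, and any other answer contributes at least $-1$. ∎

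**Lemma 2.** *If the answers are random and the conditional mean of each $\gamma_t$ given the past is at least $\mu$, then $\bar\mu_T\ge\mu-\sqrt{2\log(1/\delta)/T}$ with probability at least $1-\delta$.*

*Proof.* Apply the Azuma–Hoeffding inequality to $\gamma_t\in[-1,1]$. ∎

**Example 1 (Assumption 1 does not require acute angles).** Draw $a_t$ uniformly from the unit sphere and observe $y_t=\langle a_t,x^*\rangle$. Independently with probability $p<1/2$, let $y_t$ be replaced by an arbitrary number. The answer $g_t=a_t\operatorname{sgn}(\langle a_t,x_t\rangle-y_t)$ can have cosine arbitrarily close to $-1$. Its conditional mean cosine is nevertheless at least $(1-2p)c/\sqrt n$, so Lemma 2 applies.

**Example 2 (Assumption 1 does not suffice for geometric steps).** Take $f(x)=|x|$, $x_0=1$, and $x_{t+1}=x_t-a\beta^tg_t$ with $a>0$ and $0<\beta<1$. Reverse the first $K$ answers, where $\beta^K\le1/2$. The remaining steps together are no longer than the first $K$ steps together. Hence $x_t\ge1$ for all $t$, although $\bar\mu_T\to1$.

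## 3 Sliced Bisection Design

The usual analysis weights $\gamma_t$ by the step length and by $\|x_t-x^*\|$, so an adversary can place negative cosines where these weights are large. To give all cosines the same weight, we search for the number $\langle\omega,x^*\rangle$ in every direction $\omega$, using only the side on which each query falls.

Translate so that $x_0=0$. Let $\mathbb E$ denote expectation over $\omega\sim N(0,I_n)$, and let $q(b)=R/(\pi(R^2+b^2))$ be the Cauchy density. Given past queries $x_s$ and vectors $\|h_s\|\le1$, define

$$w_t(\omega,b)=q(b)\exp\Big(cr\sum_{s<t}\langle\omega,h_s\rangle\operatorname{sgn}(\langle\omega,x_s\rangle-b)\Big),\qquad Z_t(\omega)=\int w_t(\omega,b)\,db,$$

$$\Phi_t(x)=\mathbb E\int\big(|\langle\omega,x\rangle-b|-|b|\big)\frac{w_t(\omega,b)}{Z_t(\omega)}\,db.\tag{2}$$

The difference in parentheses is at most $|\langle\omega,x\rangle|$ in absolute value, and $w_t/Z_t$ is a positive probability density in $b$. Thus $\Phi_t$ is finite, strictly convex and differentiable, with

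$$\nabla\Phi_t(x)=\mathbb E[\omega\,m_t(\omega,x)],\qquad m_t(\omega,x)=\int\operatorname{sgn}(\langle\omega,x\rangle-b)\frac{w_t(\omega,b)}{Z_t(\omega)}\,db\in[-1,1].$$

In particular, $\|\nabla\Phi_t\|\le c$. Dominated convergence gives $\Phi_t(sy)/s\to c\|y\|$ as $s\to\infty$. Hence $\Phi_t$ has bounded sublevel sets and a unique minimizer on $\mathcal X$. For $t=0$, this minimizer is $x_0$.

> **Algorithm 1: Sliced Bisection**
>
> **Input:** Initial point $x_0$, any scale $R>0$, and $0<r\le1$.
>
> For $t=0,1,\dots$:
> 1. Query $x_t=\arg\min_{\mathcal X}\Phi_t$ and receive $g_t$. Put $v_t=\nabla\Phi_t(x_t)$.
> 2. If $\langle g_t,v_t\rangle\le0$, set $h_t=g_t$. Otherwise, set $h_t=g_t-\langle g_t,v_t\rangle v_t/\|v_t\|^2$.
> 3. Form $\Phi_{t+1}$ by (2).

When $\mathcal X=\mathbb R^n$, we have $v_t=0$ and $h_t=g_t$. In general, optimality gives $\langle v_t,z-x_t\rangle\ge0$ for all $z\in\mathcal X$, so

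$$\|h_t\|\le1,\qquad\langle h_t,v_t\rangle\le0,\qquad\langle h_t,x_t-z\rangle\ge\langle g_t,x_t-z\rangle.\tag{3}$$

From now on, let $D=R+2\|x_0-x^*\|^2/R$.

**Theorem 1.** *For every sequence of answers, Algorithm 1 satisfies (1) for all $T\ge1$, $z\in\mathcal X$ and $\tau>0$. Moreover,*

$$\min_{t<T}\|x_t-x^*\|\le2D\sqrt T\,\exp\Big(-\frac{r(2\bar\mu_T-r)}{\pi}\,T\Big).$$

*Proof.* Write $A_T(z,\tau)$ for the left side of (1) and $L(z,\tau)$ for the logarithm on its right side. We bound $\mathbb E\log Z_T$ from above and below. This expectation is finite because $|\log Z_T(\omega)|\le T\|\omega\|$.

*Upper bound.* Put $y=cr\langle\omega,h_t\rangle$ and $m=m_t(\omega,x_t)$. Then

$$Z_{t+1}(\omega)/Z_t(\omega)=\cosh y+m\sinh y.\tag{4}$$

This is the moment generating function, at $y$, of a random sign with mean $m$. By Hoeffding's lemma, its logarithm is at most $my+y^2/2$. Taking expectations and using (3),

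$$\mathbb E\log Z_{t+1}-\mathbb E\log Z_t\le cr\langle h_t,v_t\rangle+\frac{c^2r^2}{2}\|h_t\|^2\le\frac{r^2}{\pi}.\tag{5}$$

Since $Z_0=1$, we obtain $\mathbb E\log Z_T\le r^2T/\pi$.

*Lower bound.* Let $\zeta\sim N(0,1)$ be independent of $\omega$, and put $B=\langle\omega,z\rangle+\tau\zeta$. Given $\omega$, the variable $B$ has a density $\varphi_\omega$ of entropy $\log(\tau\sqrt{2\pi e})$. Jensen's inequality gives

$$\log Z_T(\omega)=\log\mathbb E_\zeta\frac{w_T(\omega,B)}{\varphi_\omega(B)}\ge\mathbb E_\zeta\log w_T(\omega,B)+\log(\tau\sqrt{2\pi e}).$$

We now average over $\omega$. As $B$ has second moment $\|z\|^2+\tau^2$, Jensen's inequality also gives

$$\mathbb E\,\mathbb E_\zeta\log q(B)\ge\log\frac{R}{\pi(R^2+\|z\|^2+\tau^2)}.$$

For centered jointly Gaussian $U,V$, regressing $U$ on $V$ shows that $\mathbb E[U\operatorname{sgn}V]=c\,\mathbb E[UV]/\sqrt{\mathbb EV^2}$. With $U=\langle\omega,h_t\rangle$ and $V=\langle\omega,x_t-z\rangle-\tau\zeta$, this reads

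$$\mathbb E\,\mathbb E_\zeta\big[\langle\omega,h_t\rangle\operatorname{sgn}(\langle\omega,x_t\rangle-B)\big]=\frac{c\,\langle h_t,x_t-z\rangle}{\sqrt{\|x_t-z\|^2+\tau^2}}.\tag{6}$$

Combining the last three displays with (3) and $\sqrt{2\pi e}>\pi$ yields

$$\mathbb E\log Z_T\ge\frac{2r}{\pi}A_T(z,\tau)-L(z,\tau).\tag{7}$$

Together with the upper bound, this proves (1).

*Distance bound.* Put $d_t=\|x_t-x^*\|$. Since $1-(1+s)^{-1/2}\le s/2$ for $s\ge0$,

$$\Big|\gamma_t-\frac{\langle g_t,x_t-x^*\rangle}{\sqrt{d_t^2+\tau^2}}\Big|\le\min\Big\{1,\frac{\tau^2}{2d_t^2}\Big\}.\tag{8}$$

We may assume that $\rho=\min_{t<T}d_t$ is positive. Take $\tau=\rho/\sqrt T\le d_0$. Then

$$A_T(x^*,\tau)\ge T\bar\mu_T-\tfrac12,\qquad L(x^*,\tau)\le\log(D\sqrt T/\rho).\tag{9}$$

Substituting into (1) gives $\log(D\sqrt T/\rho)\ge r(2\bar\mu_T-r)T/\pi-r/\pi$. The claim follows from $e^{1/\pi}<2$. ∎

The best choice, $r=\bar\mu_T$, gives the exponent $\bar\mu_T^2/\pi$, but $\bar\mu_T$ is unknown. The next algorithm serves many values of $r$ with the same queries.

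> **Algorithm 2: Sliced Bisection without an estimate of $\bar\mu_T$**
>
> **Input:** Initial point $x_0$ and any scale $R>0$.
>
> For $j\ge2$, put $r_j=1/j$, $\lambda_j=cr_j/(1+r_j^3/\pi)$, and $W_{0,j}=1/(j(j-1))$. Let $\Phi_{t,j}$ be (2) with $r=r_j$.
>
> For $t=0,1,\dots$:
> 1. Put $\Psi_t=\sum_j\lambda_jW_{t,j}\Phi_{t,j}$. Query $x_t=\arg\min_{\mathcal X}\Psi_t$ and receive $g_t$.
> 2. Obtain $h_t$ as in Algorithm 1, with $v_t=\nabla\Psi_t(x_t)$.
> 3. Set $W_{t+1,j}=W_{t,j}\big(1+\lambda_j\langle h_t,\nabla\Phi_{t,j}(x_t)\rangle\big)$ and form each $\Phi_{t+1,j}$.

**Theorem 2.** *For every sequence of answers and every $T$ with $\bar\mu_T>0$, Algorithm 2 satisfies*

$$\min_{t<T}\|x_t-x^*\|\le\frac{12D\sqrt T}{\bar\mu_T^2}\exp\Big(-\frac{\bar\mu_T^2}{\pi(1+\bar\mu_T)}\,T\Big).$$

*Proof.* The lower bound (7) is unchanged. Appendix A gives the replacement for (5). ∎

The right side decreases in $\bar\mu_T$. Under Assumption 1, accuracy $\varepsilon$ is therefore reached within $(\pi(1+\mu)+o(1))\mu^{-2}\log(1/\varepsilon)$ queries as $\varepsilon\to0$. Lemma 1 gives the following special case.

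**Corollary 1.** *Let $f$ have inverse condition number at least $\bar\mu$, and let $p<\bar\mu/(1+\bar\mu)$. If an adaptive adversary replaces at most $pT$ of the first $T$ answers, then Theorem 2 holds with $(1-p)\bar\mu-p>0$ in place of $\bar\mu_T$. The algorithm needs none of $\bar\mu$, $p$, $T$, or $\|x_0-x^*\|$.*

These bounds count queries and concern the best iterate. The next two theorems, proved in Appendices B and C, replace the Gaussian expectation by a finite sum and select an output without function values.

**Theorem 3.** *Let $\mathcal X=\mathbb R^n$ and $0<\mu\le1$. There is $N=O(n\mu^{-2}\log(2n/\mu))$ such that $N$ independent standard Gaussian vectors have the following property with probability at least $0.9$. Run Algorithm 1 with $r=\mu/4$ and $h_t=g_t$, replace $\mathbb E$ by the average over these vectors, and for $t\ge1$ query any $x_t$ with $\|\nabla\Phi_t(x_t)\|\le\mu/6$. Then, for all answers and all $T$ with $\bar\mu_T\ge\mu$,*

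$$\min_{t<T}\|x_t-x^*\|\le3D\sqrt T\,e^{-\mu^2T/(8\pi)}.$$

**Theorem 4.** *Let $\mathcal X=\mathbb R^n$, let Assumption 1 hold with known $\mu$ and $T_0$, and let $R\ge\|x_0-x^*\|$ and $0<\varepsilon\le R$. From the answers $g_t$ alone, one can return*

*(a) at most $4/\mu$ points, one of them within $\varepsilon$ of $x^*$, after $O(T_0+\mu^{-2}\log(2R/(\mu\varepsilon)))$ queries;*

*(b) a single point within $\varepsilon$ of $x^*$, after $O(\mu^{-4}T_0+\mu^{-6}\log(R/\varepsilon)+\mu^{-7}\log(2/\mu))$ queries.*

**Remark 2.** In Theorem 3, each weight function is a multiple of $q$ on each of at most $t+1$ intervals. An iteration is thus a smooth convex minimization whose gradient is an explicit sum of arctangents, which is still much more expensive than a subgradient step. We do not claim that the powers of $\mu$ in Theorem 4(b) are optimal.

## 4 Limits of Linear Convergence

We now show that neither the exponent nor the corruption level can be improved by much. Part (a) below is the classical volume bound for searching with lies [9]. Part (b) uses the simplex that is extremal for the centerpoint theorem. Put

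$$I(\mu)=\tfrac12\big[(1+\mu)\log(1+\mu)+(1-\mu)\log(1-\mu)\big]=\tfrac12\mu^2+O(\mu^4).$$

**Theorem 5.** *Fix $T\ge1$ and a deterministic algorithm on $\mathcal X=\mathbb R^n$ with $x_0=0$.*

*(a) Let $n=1$ and $\mu=1-2\ell/T$, where $0\le\ell<T/2$ is an integer. There are $x^*\in[-1,1]$ and answers with $\bar\mu_T=\mu$ such that $\min_{t<T}|x_t-x^*|\ge(T+1)^{-2}e^{-I(\mu)T}$.*

*(b) Let $n=k\ge1$. There are a convex piecewise linear $f$ with inverse condition number $1/k$ and $\|x^*\|\le1$, and answers of which at most $T/(k+1)$ are not honest, such that $\min_{t<T}\|x_t-x^*\|\ge1/(2T)$.*

*Proof.* (a) For each answer string $\sigma\in\{\pm1\}^T$, let $E_\sigma$ be the set of $z\in[-1,1]$ for which exactly $\ell$ answers differ from $\operatorname{sgn}(x_t-z)$. For fixed $z$, answer strings correspond bijectively to sets of times at which the answer is false. Hence each $z$ lies in $\binom T\ell$ of the sets $E_\sigma$, and some $E_\sigma$ has length at least

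$$2\binom T\ell2^{-T}\ge\frac{2e^{-I(\mu)T}}{T+1}.$$

The intervals of radius $(T+1)^{-2}e^{-I(\mu)T}$ around the $T$ queries of this run cannot cover $E_\sigma$. Take an uncovered point as $x^*$.

(b) Let $e_0,\dots,e_k$ be unit vectors with $\langle e_i,e_j\rangle=-1/k$ for $i\ne j$, and put $F(x)=\max_j\langle e_j,x\rangle$. Their convex hull contains the ball of radius $1/k$ about the origin, so $F(x)\ge\|x\|/k$. Every subgradient $u$ of $F$ at $x$ satisfies $\|u\|\le1$ and $\langle u,x\rangle=F(x)$. Thus $F$ has inverse condition number $1/k$, with equality at $x=-e_0$ and $u=e_1$. The same holds for its translates.

Answer each query $x_t$ with a vector $e_j$ that attains $F(x_t)$. Some index $i$ is used at most $T/(k+1)$ times. For $s\in[0,1]$, consider

$$f_s(x)=F(x-se_i)-\frac sk=\max\Big\{\max_{j\ne i}\langle e_j,x\rangle,\ \langle e_i,x\rangle-s-\frac sk\Big\},$$

whose minimizer is $se_i$. Every answer other than $e_i$ is honest for every $f_s$. Finally, $T$ open balls of radius $1/(2T)$ cannot cover the closed segment from $0$ to $e_i$. Choose $s$ so that $se_i$ lies outside the balls around the queries. ∎

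**Remark 3.** By (a), the exponent in Theorem 2 is optimal up to a factor that tends to $\pi/2$ as $\mu\to0$. By (b) and Corollary 1, if $1/\bar\mu$ is an integer, then a linear rate in all dimensions is possible **if and only if** $p<\bar\mu/(1+\bar\mu)$. For other $\bar\mu$, we have shown only that the breakdown point lies between $\bar\mu/(1+\bar\mu)$ and $1/(\lfloor1/\bar\mu\rfloor+1)$.

Randomization does not move this threshold. The answers in (b) do not depend on $i$ or $s$, so these can be drawn uniformly in advance. With probability at least $1/(2k+2)$, the corruption budget then suffices and all queries stay at distance at least $1/(4T)$ from $x^*$.

## 5 Conclusion

We have shown that the infimum in the inverse condition number can be replaced by an average along the run. For small cosines, the exponent $\mu^2/2$ of geometrically decaying steps becomes $\mu^2/\pi$, with no dependence on the dimension and no known constants. This also determines the adversarial breakdown point for every integer condition number. Three questions remain open: the best constant in $[1/\pi,1/2]$, the breakdown point between integers, and whether iterations as cheap as a subgradient step can achieve (1).

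## A Proof for Theorem 2

Since $\lambda_j\le c/2$ and $\|\nabla\Phi_{t,j}\|\le c$, the weights remain positive and summable. The arguments after (2) therefore apply to $\Psi_t$, so $x_t$ is well defined and (3) holds. By (3),

$$\sum_jW_{t+1,j}=\sum_jW_{t,j}+\langle h_t,v_t\rangle\le\sum_jW_{t,j}.$$

The initial weights sum to one, so $W_{T,j}\le1$.

Fix $j$, write $r=r_j$, and use the notation of (4) for this value of $r$. Since $\log\cosh y\le y^2/2$,

$$\log(\cosh y+m\sinh y)\le y^2/2+\log(1+m\tanh y).$$

Also $m\tanh y\le my+|y|^3/3$. The third absolute moment of a standard Gaussian is $2c$, so $\mathbb E|y|^3/3\le2c^4r^3/3\le r^3/\pi$. Jensen's inequality now gives

$$\mathbb E\log\frac{Z_{t+1}}{Z_t}\le\frac{r^2}{\pi}+\log\Big(1+\frac{r^3}{\pi}+cr\langle h_t,\nabla\Phi_{t,j}(x_t)\rangle\Big)\le\frac{r^2+r^3}{\pi}+\log\frac{W_{t+1,j}}{W_{t,j}}.$$

Summing over $t$ yields $\mathbb E\log Z_T\le(r^2+r^3)T/\pi+\log(j(j-1))$. Write $\mu=\bar\mu_T\in(0,1]$. By (7) and (9),

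$$\min_{t<T}\|x_t-x^*\|\le2j(j-1)D\sqrt T\,e^{-\psi(r_j)T/\pi},\qquad\psi(r)=2r\mu-r^2-r^3.$$

Choose $j=\lceil1/\mu\rceil+1$. Then $j(j-1)\le6/\mu^2$, and $r_j$ lies in the interval $[\mu/(1+2\mu),\,\mu/(1+\mu)]$. At the right endpoint, $\psi(r)\ge2r\mu-(1+\mu)r^2=\mu^2/(1+\mu)$. At the left endpoint,

$$\psi(r)=\mu^2\,\frac{1+5\mu+8\mu^2}{(1+2\mu)^3}\ge\frac{\mu^2}{1+\mu},$$

because $(1+\mu)(1+5\mu+8\mu^2)=(1+2\mu)^3+\mu^2$. As $\psi$ is concave on this interval, $\psi(r_j)\ge\mu^2/(1+\mu)$. ∎

## B Proof for Theorem 3

Let $\sigma^2$ be the largest eigenvalue of $N^{-1}\sum_i\omega_i\omega_i^\top$, and define

$$\Delta=\sup_{y\in\mathbb R^n,\ b\in\mathbb R}\Big\|\frac1N\sum_i\omega_i\operatorname{sgn}(\langle\omega_i,y\rangle-b)-\mathbb E[\omega\operatorname{sgn}(\langle\omega,y\rangle-b)]\Big\|.$$

We use the following standard facts [21].

- Affine halfspaces induce at most $(N+1)^{n+1}$ sign patterns on $N$ points.
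- There is a set of at most $5^n$ unit vectors $e$ such that $\|v\|\le2\max_e\langle e,v\rangle$ for all $v$.
- The expected maximum of $M$ Rademacher sums, whose coefficient vectors have norm at most $a$, is at most $a\sqrt{2\log M}$.
- We have $\mathbb E\sigma\le1+\sqrt{n/N}$ and $\mathbb P(\sigma>1+\sqrt{n/N}+s)\le e^{-Ns^2/2}$.

For a unit vector $e$, the vector $(\langle\omega_i,e\rangle)_i$ has norm at most $\sigma\sqrt N$. Symmetrization therefore gives

$$\mathbb E\Delta\le4\big(1+\sqrt{n/N}\big)\sqrt{\frac{2\log(5^n(N+1)^{n+1})}{N}}.$$

For a suitable $N$ of the stated order, Markov's inequality and the tail bound show that $\Delta\le\mu/6$ and $\sigma^2\le2$ with probability at least $0.9$. This event involves neither the answers nor $T$.

On this event, repeat the proof of Theorem 1 with the empirical average. Three estimates change:

- The increment in (5) is at most $cr\mu/6+2r^2/\pi$.
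- The identity (6) holds up to an error of $\Delta$, as one sees by conditioning on $\zeta$.
- The second moment of $B$ is at most $2\|z\|^2+\tau^2$, which adds at most $\log2$ to $L$.

With $r=\mu/4$, we obtain

$$A_T\le rT+\frac{\mu T}{3c}+\frac{\pi}{2r}(L+\log2)\le\frac{3\mu T}{4}+\frac{2\pi}{\mu}(L+\log2).$$

Inserting (9) and using $2e^{1/(4\pi)}<3$ proves the claim. ∎

## C Proof for Theorem 4

*A short list.* Fix $0<\rho\le R$. Run Algorithm 1 with $r=\mu$ for

$$T_1=\Big\lceil\max\Big\{T_0,\ \frac{4\pi}{\mu^2}\log\frac{6R}{\rho\sqrt\mu}\Big\}\Big\rceil$$

steps. Let $N_\rho$ be the number of times $t<T_1$ with $\|x_t-x^*\|\le\rho$. Take $\tau=\rho\sqrt\mu/2$, so that $L(x^*,\tau)\le\log(3R/\tau)$. Then (8) and (1) give

$$\mu T_1\le N_\rho+\frac{\mu T_1}{8}+A_{T_1}(x^*,\tau)\le N_\rho+\frac{3\mu T_1}{4}.$$

Call an iterate *heavy* if at least $\mu T_1/4$ iterates, counted with multiplicity, lie within $2\rho$ of it. By the last display, some heavy iterate lies within $\rho$ of $x^*$. Let $Y$ be a maximal set of heavy iterates with pairwise distances greater than $4\rho$. Their balls of radius $2\rho$ are disjoint, so $|Y|\le M:=4/\mu$. By maximality, some point of $Y$ is within $5\rho$ of $x^*$. Taking $\rho=\varepsilon/5$ proves (a).

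*Separating the list.* For (b), put $K=132/\mu^2$ and $\rho=\varepsilon(K+1)^{-M}/5$. Start with $\delta=5\rho$. While two points of $Y$ are within $K\delta$ of each other, delete one and multiply $\delta$ by $K+1$. At the end, $\delta\le\varepsilon$, all pairwise distances exceed $K\delta$, and some $y^*\in Y$ is within $\delta$ of $x^*$.

Put $\eta=4\delta/\mu$ and $u_y(x)=(x-y)/\|x-y\|$. We will use the elementary inequality

$$\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\|a\|}.\tag{10}$$

*Balances.* Give each $y\in Y$ a balance $B_y=T_1$. After each further query, add $\langle g_t,u_y(x_t)\rangle-\mu/2$ to $B_y$, and delete $y$ if $B_y\le0$.

Every further query will be at distance at least $\eta$ from all remaining points. By (10), the increment for $y^*$ is then at least $\gamma_t-\mu$. For $T\ge T_1$, Assumption 1 gives $\sum_{T_1\le t<T}\gamma_t\ge\mu T-T_1$. Hence $B_{y^*}\ge\mu T_1>0$ at all times, and $y^*$ is never deleted.

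*Choosing the query.* Suppose that $\ell\ge2$ points remain, with total balance $S$. We construct a point $x$ at distance at least $\eta$ from all of them, a point $y_1\in Y$, and $\theta\in[0,2]$ such that

$$B_{y_1}\le\frac{S}{\ell-1},\qquad\Big\|\sum_{y\in Y}u_y(x)+\theta u_{y_1}(x)\Big\|\le\frac{\ell\mu}{4}.\tag{11}$$

Let $\bar x$ minimize $\sum_{y\in Y}\|x-y\|$. If $\bar x$ is at distance at least $\eta$ from $Y$, take $x=\bar x$, $\theta=0$, and $y_1$ of least balance.

Otherwise, $\|\bar x-y_0\|<\eta$ for some $y_0\in Y$. Optimality shows that $\xi=\sum_{y\ne y_0}u_y(\bar x)$ has norm at most one. Let $y_1$ have the least balance in $Y\setminus\{y_0\}$. By continuity, there is $\theta\in[0,2]$ with $\|\xi+\theta u_{y_1}(\bar x)\|=1$. Set

$$x=y_0-\eta\big(\xi+\theta u_{y_1}(\bar x)\big).$$

Then $\|x-y_0\|=\eta$ and $\|x-\bar x\|\le2\eta$. For $y\ne y_0$, we have $\|x-y\|\ge K\delta-\eta\ge32\eta/\mu$, so (10) gives $\|u_y(x)-u_y(\bar x)\|\le\mu/8$. Since $u_{y_0}(x)=-\xi-\theta u_{y_1}(\bar x)$, the norm in (11) is at most $(\ell+1)\mu/8\le\ell\mu/4$.

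*Counting the queries.* A phase queries this $x$ repeatedly until some point is deleted. By (11), the quantity $P=\sum_yB_y+\theta B_{y_1}$ starts at no more than $S(\ell+1)/(\ell-1)\le3S$ and falls by at least $\ell\mu/4$ per query. All balances are positive before the last query of the phase, so the phase lasts at most $1+12S/(\ell\mu)$ queries.

The last query raises each balance by at most one. The $\ell'\le\ell-1$ survivors thus have total balance $S'\le S(\ell+1)/(\ell-1)+\ell$, which gives

$$\ell'(\ell'+1)S'\le\ell(\ell+1)S+\ell^3.$$

Initially $\ell(\ell+1)S\le2M^3T_1$. There are at most $M$ phases and $T_1\ge M$, so $\ell(\ell+1)S\le3M^3T_1$ at the start of every phase. A phase with $\ell$ points therefore takes at most $1+36M^3T_1/(\mu\ell^3)$ queries.

Summing over $\ell\le M$, only $y^*$ remains after $O(\mu^{-4}T_1)$ queries. Since $T_1=O(T_0+\mu^{-2}\log(R/\varepsilon)+\mu^{-3}\log(2/\mu))$, this proves (b). ∎
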